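# Exactly Unbiased Multi-Level Markov Chain Monte Carlo from Runs of Fixed Length for Hölder Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level Monte Carlo gradient estimators built from Markov chain paths are truncated at a maximal run length, which must grow for the bias to vanish. We show that a fixed length can give zero bias. Consider a uniformly ergodic kernel on $[0,1]^q$ whose unknown transition density is $s$-Hölder, with $s$ known. If $2(T+1)s>q$, independent runs of length $T$ from uniform starting points yield an unbiased estimator of stationary expectations with finite variance and finite expected cost. The length does not depend on the mixing time, and no coupling, regeneration or density evaluation is used.

Two converses hold for estimators with uniformly bounded variance and a uniformly bounded cost moment of some order above one. For such runs, the condition $2(T+1)s>q$ is necessary. With unrestricted adaptive simulation, a concave modulus of continuity on the density suffices if and only if it is Hölder. A variant with runs of random length covers Metropolis–Hastings and importance resampling kernels on $\mathbb R^q$, under local regularity and a return-time condition. The constants can be exponential in $q$, or worse.

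## 1 Introduction

Many algorithms in learning and inference need the mean $\pi(f)$ of a function under the invariant law of a Markov kernel $P$. In stochastic optimization, this mean is a gradient, and averages along finite runs estimate it with a bias. Dorfman and Levy (2022) and Godichon-Baggioni et al. (2026) reduce the bias by multi-level Monte Carlo (MLMC; Giles, 2008). With runs truncated at length $T$, the latter obtain a bias of order $1/T$, with second moment and expected cost of order $\log T$. Their estimator only reads simulated paths. However, $T$ must grow along the iterations, and the bounds diverge without truncation.

The standard unbiased estimators require more. They use a coupling of two chains (Glynn and Rhee, 2014; Jacob et al., 2020; Kahalé, 2022) or observable regeneration times (Blanchet et al., 2019). Couplings have to be designed for each sampler (Atchadé and Jacob, 2024, Section 5.2). On finite spaces, simulation alone suffices (Asmussen et al., 1992; Lovász and Winkler, 1995), because states are revisited exactly.

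We ask how large the truncation level must be for the bias to be zero, on a continuous space, when the kernel can only be simulated. Call an estimator *exact* over a class of kernels if it is unbiased, and if its variance and a moment of its cost of some order above one are bounded over the class. Our results are the following.

- For uniformly ergodic kernels on $[0,1]^q$ with $s$-Hölder densities, independent runs of length $T$ from uniform starting points give an exact estimator **if and only if $2(T+1)s>q$**. The minimal length is therefore $\max\{1,\lfloor q/(2s)\rfloor\}$, whatever the mixing time.
- On the same class, every adaptive exact estimator needs at least $q/(4s)-1$ sequential rounds of simulation.
- If the densities are only known to be bounded above and below and to have a given concave modulus of continuity, an exact estimator exists **if and only if that modulus is Hölder**. This holds even for adaptive runs of unbounded length.
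- For Hölder kernels, adding long runs keeps the bias at zero and brings the product of variance and expected cost arbitrarily close to that of the ergodic average.
- With runs of random length, unbiasedness with finite variance and expected cost extends to kernels on $\mathbb R^q$ with rejections. This needs regularity on one cube and a second moment for the return time to it.

Several ingredients are borrowed. The random level is the device of McLeish (2011) and Rhee and Glynn (2015). The operator $R$ below is a truncated memory expansion (Zwanzig, 1961; Mori, 1965), of a type used to correct Galerkin estimates in molecular simulation (Lorpaiboon et al., 2024). Estimating each factor from its own sample follows Newey and Robins (2018). For $T=1$, our condition is the threshold $4s>q$ known for quadratic and bilinear functionals (Birgé and Massart, 1995; Robins et al., 2009), and our lower bounds use random bumps as those papers do. To our knowledge, the dependence of the threshold on $T$ and its consequences for unbiased simulation are new.

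Section 2 defines the estimator. Section 3 states the upper and lower bounds, and Section 4 treats kernels on $\mathbb R^q$. The main proofs are in the appendices.

## 2 Multi-level estimation from short runs

**Notations.** Let $\mathbb X\subseteq\mathbb R^q$ be a Borel set, and let $\nu$ be a probability measure on $\mathbb X$ that can be sampled. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\nu)$, and $\|\cdot\|$ for its norm and for the operator norm. Set $\bar g=g-\nu(g)$. For a finitely supported signed measure $D$, set $|D|=\sum_x|D(\{x\})|$. A *run of length* $T\ge1$ is a path $(X_0,\dots,X_T)$ of the chain with $X_0\sim\nu$.

**Black-box estimators.** A black-box estimator does not know $P$. It repeatedly chooses an input $x$, using auxiliary randomness and everything seen so far, and receives a fresh output drawn from $P(x,\cdot)$. It stops after $N$ draws, its *cost*, and returns $Z$.

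It has *depth* $T$ if its inputs are submitted in at most $T$ rounds, each chosen before the outputs of that round are seen. It *uses runs of length* $T$ if it only reads independent such runs, up to a stopping time.

**Definition 2.1.** An estimator of $\pi(f)$ is *exact* over a class $\mathcal P$ if $\mathbb E_PZ=\pi(f)$ for all $P\in\mathcal P$ and, for some $\eta>0$,
$$\sup_{P\in\mathcal P}\mathbb E_PZ^2<\infty,\qquad \sup_{P\in\mathcal P}\mathbb E_PN^{1+\eta}<\infty .$$

**The reduced kernel.** Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace of $L^2(\nu)$ containing the constants. Set $Q=I-\Pi$ and $B_t=\Pi P^t$, and define
$$R=\Pi\sum_{i=0}^{T-1}(PQ)^iP=\sum_{r=1}^T(-1)^{r-1}\sum_{\substack{t_1,\dots,t_r\ge1\\ t_1+\dots+t_r\le T}}B_{t_r}\cdots B_{t_1}.\tag{1}$$
The second form follows by expanding $PQ=P-P\Pi$. For instance, $R=B_1+B_2-B_1^2$ when $T=2$. Since $Q1=0$ and $\pi\Pi=\pi(I-PQ)$,
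$$R1=1,\qquad \pi R=\pi-\pi(PQ)^T(QP).\tag{2}$$
Thus $R$ involves only $T$ steps of the chain, but it preserves $\pi$ up to a product of $T+1$ approximation errors.

**The estimator.** Let $\Pi(x,y)=\sum_e e(x)e(y)$, where $e$ ranges over an orthonormal basis of the range of $\Pi$. A *batch* of $n$ independent runs gives the unbiased estimates
$$\widehat B_tg=\frac1n\sum_{i=1}^n\Pi(\cdot,X_0^i)\,g(X_t^i),\qquad 1\le t\le T.$$
A *block* consists of $T$ independent batches. Define $\widehat R$ by replacing, in each product of (1), the factor $B_{t_b}$ by its estimate from batch $b$. Then $\mathbb E\widehat R=R$.

Given independent blocks numbered $0,\dots,m$, set
$$h_0=\widehat R_0f,\qquad h_j=\nu(h_{j-1})+\widehat R_j\bar h_{j-1},\qquad S(f)=\nu(h_m).\tag{3}$$
Then $\mathbb ES(f)=\nu R^{m+1}f$, which does not depend on $n$. The map $f\mapsto S(f)$ is a signed measure carried by at most $Tn$ points, those of the first batch of block $0$.

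> **Algorithm 1: fixed-length MLMC estimator**
>
> **Input:** projections $(\Pi_\ell)_{\ell\ge0}$, an exponent $\beta$, a length $T$ with $2(T+1)\beta>1$, and a base level $\ell_0$ (by default $0$).
>
> 1. Set $\kappa=\min\{2\beta,(T+1)\beta-\tfrac12\}$, $n_\ell=\lceil2^{(1+\kappa)\ell}\rceil$ and $m_\ell=\ell^2$. Let $S_\ell$ denote (3) with parameters $(\Pi_\ell,n_\ell,m_\ell)$.
> 2. Draw $K>\ell_0$ with $\mathbb P(K=\ell)=p_\ell\propto2^{-(1+3\kappa/2)\ell}$.
> 3. Compute $S_{\ell_0}$ and, from new runs, $S_K$.
> 4. From the runs of $S_K$, compute $S_K'$ by (3) with parameters $(\Pi_{K-1},n_K,m_{K-1})$. Set $D_K=S_K-S_K'$.
>
> **Output:** the signed measure $\widehat\pi=S_{\ell_0}+D_K/p_K$.

The number of runs is drawn in advance, so the algorithm has depth $T$.

## 3 Unbiasedness and optimality results

Consider the following assumptions, where $L<\infty$ and $\rho\in(0,1)$.

**H1** The kernel has a density $p(x,y)\le L$ with respect to $\nu$, and $\sup_x\mathsf d_{\rm tv}(P^k(x,\cdot),\pi)\le L\rho^k$ for all $k\ge0$.

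**H2** For all $\ell\ge0$, the range of $\Pi_\ell$ contains the constants and has dimension at most $L2^\ell$. Moreover,
$$\max\{\|(I-\Pi_\ell)P\|,\ \|P(I-\Pi_\ell)\|\}\le L2^{-\beta\ell}.$$

Assumption H2 asks for a polynomial approximation rate, which may be arbitrarily slow. The algorithm uses $\beta$, but neither $L$ nor $\rho$.

### 3.1 Unbiasedness in the general case

**Theorem 3.1.** *Assume H1–H2 and $2(T+1)\beta>1$. There are $C,\eta>0$, depending only on $(L,\rho,\beta,T,\ell_0)$, such that Algorithm 1 satisfies, for all $f\in L^2(\nu)$,*
$$\mathbb E\,\widehat\pi(f)=\pi(f),\qquad \mathbb E\,\widehat\pi(f)^2\le C\|f\|^2,\qquad \mathbb EN^{1+\eta}\le C.$$

**Corollary 3.2.** *Let $V:\mathbb R^d\to\mathbb R$ be bounded below, with an $L_V$-Lipschitz gradient $\nabla V(\theta)=\pi_\theta(H_\theta)$, where $|H_\theta(x)|\le G$. Assume that the kernels $P_\theta$ satisfy the conditions of Theorem 3.1 with common constants. Run $J$ iterations*
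$$\theta_{j+1}=\theta_j-J^{-1/2}\,\widehat\pi_{\theta_j}(H_{\theta_j})$$
*with fresh copies of Algorithm 1. The expected cost is $O(J)$, every run has length $T$, and*
$$\frac1J\sum_{j=0}^{J-1}\mathbb E|\nabla V(\theta_j)|^2\le\frac{V(\theta_0)-\inf V+CL_VG^2/2}{\sqrt J}.$$

*Proof.* Apply Theorem 3.1 to each coordinate. Smoothness then gives
$$\mathbb EV(\theta_{j+1})\le\mathbb EV(\theta_j)-J^{-1/2}\,\mathbb E|\nabla V(\theta_j)|^2+CL_VG^2/(2J).$$
Sum over $j$, as in Ghadimi and Lan (2013). ∎

For comparison, Godichon-Baggioni et al. (2026) assume no regularity of the kernel. They obtain the rate $(\log J)^2/\sqrt J$ for adaptive methods, with truncation levels of order at least $\sqrt j$.

The constant $C$ may be large. If long runs are also allowed, it does not limit efficiency. Let $\sigma^2(f)$ be the asymptotic variance of the ergodic average of $f$.

**Theorem 3.3.** *Assume H1–H2 and let $\delta>0$. There is a black-box estimator, tuned using $(\delta,L,\rho,\beta)$, such that for all $f$ with $\sup|f|\le1$,*
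$$\mathbb EZ=\pi(f),\qquad \mathbb E[N]\operatorname{Var}(Z)\le\sigma^2(f)+\delta .$$

Jacob et al. (2020) reach the same limiting efficiency with a coupling.

### 3.2 Verifying assumptions H1 and H2

For the rest of Section 3, $\mathbb X=[0,1]^q$ and $\nu$ is uniform. The $C^s$ norm is the maximum of the sup norms of the derivatives up to order $\lceil s\rceil-1$ and of the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones.

**Proposition 3.4.** *A uniformly ergodic kernel with density in $C^s([0,1]^{2q})$ satisfies H1–H2 with $\beta=s/q$. The constants depend only on $q$, $s$, the $C^s$ norm and the ergodicity constants.*

*Proof.* H1 is immediate. Let $\Pi_\ell$ project onto piecewise polynomials of degree $\lceil s\rceil-1$ on a grid of $\lfloor2^{\ell/q}\rfloor^q$ cubes. By Taylor's formula, each section $p(x,\cdot)$ or $p(\cdot,y)$ is within $C2^{-\ell s/q}$ of this space. This bounds the Hilbert–Schmidt norms of both operators in H2. ∎

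### 3.3 Optimality of the run length and of the regularity

For $L\ge2$, let $\mathcal P(s,L)$ be the class of kernels with $p\ge1/L$ and $\|p\|_{C^s}\le L$. They are uniformly ergodic, with $\rho=1-1/L$. The lower bounds hold for the single function $f_\star(x)=2x_1-1$.

**Theorem 3.5.** *Consider the estimation of $\pi(f_\star)$ over $\mathcal P(s,L)$.*

*(i) An exact estimator using runs of length $T$ exists if and only if $2(T+1)s>q$. If $2(T+1)s<q$, none exists even when $\eta=0$ is allowed in Definition 2.1.*

*(ii) If $4(T+1)s<q$, no estimator of depth $T$ is exact, even when $\eta=0$ is allowed.*

Now let $\omega$ be continuous, concave and non-decreasing, with $\omega(0)=0$. Let $\mathcal P(\omega)$ be the class of kernels with $1/2\le p\le2$ and $|p(z)-p(z')|\le\omega(|z-z'|)$ on $[0,1]^{2q}$.

**Theorem 3.6.** *An exact black-box estimator of $\pi(f_\star)$ over $\mathcal P(\omega)$ exists if and only if $\omega(t)=O(t^s)$ as $t\to0$, for some $s>0$.*

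On these classes, runs of a fixed length therefore succeed whenever any black-box method does.

## 4 Application to Metropolis–Hastings and importance resampling

Kernels with rejections have no density, so H1 fails. We apply Algorithm 1 instead to the chain observed at its moves into a cube.

**H3** The kernel $P(x,\mathrm dy)=a(x,y)\,\mathrm dy+r(x)\delta_x(\mathrm dy)$ on $\mathbb R^q$ has a unique invariant probability $\pi$. For a known cube $A$, a known $s\in(0,1]$ and some $L<\infty$:

1. $a\ge1/L$ on $A\times A$, and $\|a(z,\cdot)\|_{C^s(A)}\le L$ for all $z\in\mathbb R^q$;
2. $\int|a(x,z)-a(x',z)|\,\mathrm dz\le L|x-x'|^s$ for all $x,x'\in A$;
3. $\sup_{x\in A}\mathbb E_x\sigma_A^2\le L$, where $\sigma_A=\inf\{t\ge1:X_t\in A\}$.

**Theorem 4.1.** *Under H3, there is a black-box estimator, depending only on $A$ and $s$, with finite expected cost and such that $\mathbb EZ=\pi(f)$ and $\mathbb EZ^2\le C\sup|f|^2$ for all bounded $f$.*

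**Random walk Metropolis–Hastings.** Take a Gaussian proposal density $g$ and a positive target density whose logarithm is locally Lipschitz. Then
$$a(z,y)=g(y-z)\min\{1,\pi(y)/\pi(z)\}.$$
The acceptance factor is Lipschitz in either variable on $A$, uniformly in the other. So conditions 1 and 2 hold with $s=1$. Condition 3 is weaker than the exponential moment assumed by Godichon-Baggioni et al. (2026), when their return set is $A$.

**Iterated importance resampling.** This is the kernel behind the importance weighted autoencoder estimator of that paper. Take $k\ge2$ particles, a positive proposal density $g$ and positive weights $w=\pi/g$. Then
$$a(z,y)=(k-1)\,g(y)\,\mathbb E\Big[\frac{w(y)}{w(y)+w(z)+\Sigma}\Big],$$
where $\Sigma$ is the total weight of $k-2$ independent proposals. The fraction is Lipschitz in $\log w(y)$ and in $\log w(z)$. Conditions 1 and 2 thus hold with $s=1$ if $\log g$ and $\log w$ are Lipschitz on $A$. Condition 3 holds if, for instance, $w$ is bounded, since $P(z,A)$ is then bounded below.

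If $\pi$ is a posterior and $f$ is a bounded complete-data score, Fisher's identity turns $Z$ into an unbiased log-likelihood gradient.

## 5 Discussion

For uniformly ergodic Hölder kernels on a cube, the run length needed to remove the bias is set by dimension and smoothness. Mixing affects only the constants.

These constants can be exponential in $q$, or worse, and we make no claim of practical advantage when a good coupling or the target density is available. The method needs restarts and a lower bound on $s$.

Two questions remain open. The optimal depth of adaptive estimators is determined only up to a factor of about two. We also do not know whether Theorem 3.6, or the boundary case of Theorem 3.5(i), holds with only a first moment on the cost.

## References

- Asmussen, S., Glynn, P. W., Thorisson, H. (1992). Stationarity detection in the initial transient problem. *ACM TOMACS* 2.
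- Atchadé, Y. F., Jacob, P. E. (2024). Unbiased Markov chain Monte Carlo: what, why, and how. arXiv:2406.06851.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B* 68.
- Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Blanchet, J. H., Glynn, P. W., Pei, Y. (2019). Unbiased multilevel Monte Carlo. arXiv:1904.09929.
- Dorfman, R., Levy, K. Y. (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML*.
- Ghadimi, S., Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.
- Glynn, P. W., Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.
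- Godichon-Baggioni, A., Lang, G., Le Corff, S., Stoehr, J., Surendran, S. (2026). Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799.
- Jacob, P. E., O'Leary, J., Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *JRSS B* 82.
- Kahalé, N. (2022). Unbiased time-average estimators for Markov chains. arXiv:2209.09581.
- Lorpaiboon, C., Guo, S. C., Strahan, J., Weare, J., Dinner, A. R. (2024). Accurate estimates of dynamical statistics using memory. *J. Chem. Phys.* 160.
- Lovász, L., Winkler, P. (1995). Exact mixing in an unknown Markov chain. *Electron. J. Combin.* 2.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- Mori, H. (1965). Transport, collective motion, and Brownian motion. *Prog. Theor. Phys.* 33.
- Newey, W. K., Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
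- Rhee, C.-H., Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.
- Zwanzig, R. (1961). Memory effects in irreversible thermodynamics. *Phys. Rev.* 124.

## Appendix A: Controls of the MLMC estimator

Constants $C$ depend only on those in the assumptions and on $T$ and $\ell_0$. For a random function or variable $Y$, write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. We write $\mathrm{sd}$ for the standard deviation.

By H1, $\pi$ and all $P^k(x,\cdot)$ with $k\ge1$ have densities at most $L$. Hence $\sup|Pg|\le\sqrt L\|g\|$, and
$$\|P^k\|\le C,\qquad\|P^kg-\pi(g)\|\le C\rho^k\|\bar g\|\qquad(k\ge0).\tag{4}$$

Fix $\ell$ and put $n=n_\ell$, $m=m_\ell$, $\varepsilon=2^{-\kappa\ell/2}$ and $\Pi=\Pi_\ell$. Primes denote objects built with $\Pi_{\ell-1}$ from the same runs. For both projections, H2 gives
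$$\max\{\|QP\|,\|PQ\|\}\le C2^{-\beta\ell}\le C\varepsilon,\qquad \frac{\operatorname{rank}\Pi}{n}\le C\varepsilon^2,\qquad\|R-P\|\le C\varepsilon.\tag{5}$$

**Lemma A.1.** *For deterministic $\lambda,g\in L^2(\nu)$:*

*(a) $\|(\widehat R-P)g\|_2\le C\varepsilon\|g\|$;*

*(b) $\mathrm{sd}\langle\lambda,\widehat Rg\rangle\le Cn^{-1/2}\|\lambda\|\|g\|$;*

*(c) $\mathrm{sd}\langle\lambda,(\widehat R-\widehat R')g\rangle\le Cn^{-1/2}\big(\varepsilon\|\lambda\|+\|(\Pi-\Pi')\lambda\|\big)\|g\|$.*

*Parts (a) and (b) also hold for $\widehat R'$.*

*Proof.* For one batch, define the centred bilinear form
$$G_t(\lambda,g)=\frac1n\sum_{i=1}^n\lambda(X_0^i)g(X_t^i)-\langle\lambda,P^tg\rangle .$$
The pair $(X_0,X_t)$ has density at most $L$ with respect to $\nu\otimes\nu$, so
$$\|G_t(\lambda,g)\|_2\le\sqrt{L/n}\,\|\lambda\|\|g\|.\tag{6}$$
We have $\langle\lambda,(\widehat B_t-B_t)g\rangle=G_t(\Pi\lambda,g)$. Sum the square of (6) over an orthonormal basis of the range of $\Pi$ and use (5). This gives
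$$\|(\widehat B_t-P^t)g\|_2\le C\varepsilon\|g\|.\tag{7}$$

It suffices to prove (b) and (c) for one product $W=B_{t_r}\cdots B_{t_1}$. Telescoping gives
$$\langle\lambda,(\widehat W-W)g\rangle=\sum_{b=1}^rG^{(b)}_{t_b}(\lambda_b,g_b),$$
where $G^{(b)}$ uses batch $b$, and
$$\lambda_b=(B_{t_r}\cdots B_{t_{b+1}}\Pi)^*\lambda,\qquad g_b=\widehat B_{t_{b-1}}\cdots\widehat B_{t_1}g.$$
The function $g_b$ is independent of batch $b$. By (7) and induction,
$$\|g_b-P^{t_1+\dots+t_{b-1}}g\|_2\le C\varepsilon\|g\|.$$
Now (6) proves (b).

The same estimate holds for $g_b'$, so $\|g_b-g_b'\|_2\le C\varepsilon\|g\|$. For $b<r$, every projection in the definition of $\lambda_b$ stands next to a factor $P$. By (5), removing all of them changes $\lambda_b$ by at most $C\varepsilon\|\lambda\|$. Hence $\|\lambda_b-\lambda_b'\|\le C\varepsilon\|\lambda\|$. For $b=r$, the difference is $(\Pi-\Pi')\lambda$. Bilinearity and (6) prove (c).

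For (a), sum the square of (b) over a basis of the range of $\Pi$ and use (5). ∎

**Lemma A.2.** *For $\ell\ge1$ and $\|f\|\le1$,*
$$|\mathbb ES_\ell(f)-\pi(f)|+\|D_\ell(f)\|_2\le C\ell^4\,2^{-(1/2+\kappa)\ell}.$$

*Proof.* For bounded $\ell$, this follows by iterating Lemma A.1(a). We may therefore take $\ell$ large. Extend the primed recursion up to step $m$. Put $h_{-1}=g_0=f$, and $g_j=\bar h_{j-1}$ for $j\ge1$. Then
$$h_j=Ph_{j-1}+(\widehat R_j-P)g_j,\tag{8}$$
and $g_j$ is independent of block $j$.

*Stability.* Define the seminorm
$$[g]=\sup_{k\ge0}\rho^{-k}\|P^kg-\pi(g)\|.$$
By (4), $\|\bar g\|\le[g]\le C\|\bar g\|$ and $[Pg]\le\rho[g]$. For $j\ge1$, (8) and Lemma A.1(a) give
$$\|[h_j]\|_2\le(\rho+C\varepsilon)\,\|[h_{j-1}]\|_2.$$
With $\bar\rho=(1+\rho)/2$ and $\ell$ large, it follows that
$$\|g_j\|_2+\|g_j'\|_2\le C\bar\rho^{\,j}\qquad(j\le m+1).\tag{9}$$
Unrolling (8) now gives $\|h_j-P^{j+1}f\|_2\le C\varepsilon$, and likewise for $h_j'$. Hence
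$$\|g_j-g_j'\|_2\le C\varepsilon.\tag{10}$$
Finally, $R^k-P^k=\sum_{i<k}P^i(R-P)R^{k-1-i}$, and $m\varepsilon$ is bounded. Gronwall's inequality gives, for $R$ and for $R'$,
$$\|R^k\|\le C,\qquad\|R^k-P^k\|\le Cm\varepsilon\qquad(k\le m+1).\tag{11}$$

*Bias.* By (9), $\mathbb E|\nu(h_m)-\pi(h_m)|\le C\bar\rho^{\,m}$. By (2), (5) and (11),
$$|\mathbb E\pi(h_m)-\pi(f)|\le\sum_{k=0}^m|\pi(R-I)R^kf|\le Cm\,2^{-(T+1)\beta\ell}.$$
Since $(T+1)\beta\ge\frac12+\kappa$ and $m=\ell^2$, the bias bound follows. It also bounds $|\mathbb ED_\ell(f)|$, because $\mathbb ES_\ell'(f)=\mathbb ES_{\ell-1}(f)$.

*Variance.* We have $\nu(h_j')-\nu(h_{j-1}')=\nu(\widehat R_j'g_j')$ for $j\ge1$. By (9), replacing $S_\ell'(f)$ with $\nu(h_m')$ changes it by at most $C\bar\rho^{(\ell-1)^2}$ in $L^2$.

Put $\lambda_j=(R^{m-j})^*1$. Conditioning successively on the blocks gives
$$\nu(h_m)-\mathbb E\nu(h_m)=\sum_{j=0}^m\langle\lambda_j,(\widehat R_j-R)g_j\rangle .\tag{12}$$
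By (11), $\lambda_j$ and $\lambda_j'$ are within $Cm\varepsilon$ of $(P^{m-j})^*1$. This function is within $C\varepsilon$ of both of its projections: by (5) if $j<m$, and because it is constant if $j=m$. Therefore
$$\|\lambda_j-\lambda_j'\|+\|(\Pi-\P')\lambda_j'\|\le Cm\varepsilon,\qquad\text{where }\P'=\Pi'.$$
The difference between the $j$-th term of (12) and its primed version is
$$\langle\lambda_j-\lambda_j',(\widehat R_j-R)g_j\rangle+\langle\lambda_j',(\widehat R_j-R)(g_j-g_j')\rangle+\langle\lambda_j',(\widehat R_j-R-\widehat R_j'+R')g_j'\rangle .$$
Apply Lemma A.1 conditionally on the earlier blocks, and use (9) and (10). Each of the three terms has $L^2$ norm at most $Cm\varepsilon n^{-1/2}$. Summing over $j$ and using $\varepsilon n^{-1/2}\le2^{-(1/2+\kappa)\ell}$ completes the proof. ∎

### A.1 Proof of Theorem 3.1

By Lemma A.2, $\sum_\ell\mathbb E|D_\ell(f)|<\infty$. The means telescope, so
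$$\mathbb E\widehat\pi(f)=\lim_{\ell\to\infty}\mathbb ES_\ell(f)=\pi(f).$$
Lemma A.1(a) gives $\|S_{\ell_0}(f)\|_2\le C\|f\|$, and Lemma A.2 gives
$$\sum_{\ell>\ell_0}\frac{\mathbb ED_\ell(f)^2}{p_\ell}\le C\|f\|^2\sum_\ell\ell^8\,2^{-\kappa\ell/2}<\infty .$$
Level $\ell$ costs $T^2(\ell^2+1)n_\ell$ transitions. Hence $\mathbb EN^{1+\eta}<\infty$ whenever $(1+\eta)(1+\kappa)<1+3\kappa/2$. ∎

### A.2 Proof of Theorem 3.3

Fix $T$ with $2(T+1)\beta>1$. All limits below are uniform in $P$ and $f$.

*Step 1: $\limsup_{\ell_0\to\infty}\mathbb E|\widehat\pi|\le1$.* The measure $D_\ell$ has at most $Tn_\ell$ atoms. Lemmas A.2 and C.1 and the Cauchy–Schwarz inequality give $\mathbb E|D_\ell|\le C\ell^42^{-\kappa\ell/2}$, with $C$ independent of $\ell_0$. This is summable, so it suffices to show that $\limsup_\ell\mathbb E|S_\ell|\le1$.

Separate the first batch of block $0$ by writing $\widehat R_0=\sum_{t=1}^T\widehat W_t\widehat B_t$. The operator $\widehat W_t$ uses only the other batches. Its mean is $I-R^{[T-t]}$, where $R^{[k]}$ is (1) with $k$ in place of $T$, and $R^{[0]}=0$. Therefore
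$$S_\ell(f)=\frac1n\sum_{i=1}^n\sum_{t=1}^T\Lambda_t(X_0^i)f(X_t^i),$$
where $\Lambda_t$ lies in the range of $\Pi$, is independent of the first batch, and has mean
$$\mathbb E\Lambda_t=\Pi\,(I-R^{[T-t]})^*(R^m)^*1 .$$
By (4), (5) and (11), this mean tends in $L^2(\nu)$ to $\mathrm d\pi/\mathrm d\nu$ if $t=T$, and to $0$ otherwise.

For a unit vector $e$ in the range of $\Pi$, $\langle\Lambda_t,e\rangle$ is the output of recursion (3) started at $h_0=\widehat W_te$. The proof of Lemma A.1(b) applies to $\widehat W_t$, and (9) holds for this starting point. The decomposition (12) then bounds the variance of $\langle\Lambda_t,e\rangle$ by $Cm^2/n$. Summing over a basis gives $\|\Lambda_t-\mathbb E\Lambda_t\|_2\le Cm\varepsilon\to0$. Hence
$$\mathbb E|S_\ell|\le\sum_{t=1}^T\mathbb E\,\nu(|\Lambda_t|)\longrightarrow1.$$

*Step 2: long runs.* Fix $\ell_0$, and let $k\to\infty$. Let $F_k$ be the average of $f$ over $k$ steps of the chain, and put $g(x)=\mathbb E_xF_k$. Then $\pi(g)=\pi(f)$. Summing the geometric bounds of H1 for means and covariances gives, uniformly in $x$,
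$$g(x)=\pi(f)+O(1/k),\qquad \mathbb E_x(F_k-\pi(f))^2=\sigma^2(f)/k+O(k^{-2}).$$

Let $c$ be a pilot ergodic average of length $\lceil k^{3/2}\rceil$, and draw $\widehat\pi$ independently. From each atom $x$ of $\widehat\pi$, start a Poisson number, with mean $|\widehat\pi(\{x\})|$, of independent chains of length $k$. Give each chain the sign of its atom, and set
$$Y=c+\sum_{\text{chains}}\pm\,(F_k-c).$$
Then $\mathbb E[Y\mid c,\widehat\pi]=c+\widehat\pi(g-c)$, so $\mathbb E[Y\mid c]=\pi(f)$. The compound Poisson variance formula and Theorem 3.1 give
$$\operatorname{Var}Y\le\mathbb E|\widehat\pi|\,\sup_x\mathbb E_x(F_k-c)^2+C\,\mathbb E\|g-c\|^2=\frac{\mathbb E|\widehat\pi|\,\sigma^2(f)+o(1)}{k}.$$

Let $Z$ be the average of $k$ copies of $Y$ that are independent given $c$. It is unbiased, with variance $\operatorname{Var}(Y)/k$ and expected cost $k^2(\mathbb E|\widehat\pi|+o(1))$. The product is at most $(\mathbb E|\widehat\pi|)^2\sigma^2(f)+o(1)$. Since $\sigma^2(f)$ is bounded under H1, it remains to take $\ell_0$ large and then $k$ large. ∎

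### A.3 Proof of Theorem 4.1

*The chain of moves into $A$.* Let
$$\tau=\inf\{t\ge1:X_t\in A,\ X_t\ne X_{t-1}\}.$$
From every point of $A$, the next step is a move into $A$ with probability at least $c=\operatorname{vol}(A)/L$. Decompose $\tau$ into successive returns to $A$. Minkowski's inequality and the strong Markov property give
$$\sup_{x\in A}(\mathbb E_x\tau^2)^{1/2}\le\sqrt L\sum_{i\ge0}(1-c)^{i/2}\le C.$$

Let $\widetilde P(x,\cdot)$ be the law of $X_\tau$, for $x\in A$. Its density on $A$ is
$$\widetilde p(x,y)=\mathbb E_x\sum_{t<\tau}a(X_t,y).$$
So $1/L\le\widetilde p\le C$, and $\widetilde p$ is uniformly $s$-Hölder in $y$. In particular, H1 holds with $\nu$ uniform on $A$.

The first state different from $x$ has density $a(x,\cdot)/\int a(x,z)\,\mathrm dz$. This density is $s$-Hölder in $x\in A$ for the $L^1$ norm. Given that state, the law of $X_\tau$ does not depend on $x$. Since $\widetilde p$ is bounded,
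$$\int_A|\widetilde p(x,y)-\widetilde p(x',y)|^2\,\mathrm dy\le C|x-x'|^s.$$
As in Proposition 3.4, histogram projections satisfy H2 with $\beta=s/(2q)$. Theorem 3.1 thus applies to $\widetilde P$ with $T=\lceil q/s\rceil$.

*A ratio formula.* Let $\widetilde\pi$ be invariant for $\widetilde P$, and put $F_f(x)=\mathbb E_x\sum_{t<\tau}f(X_t)$. The finite measure $f\mapsto\widetilde\pi(F_f)$ is $P$-invariant, because $X_0$ and $X_\tau$ have the same law under $\widetilde\pi$. Hence
$$\pi(f)=\widetilde\pi(F_f)/\mu,\qquad \mu=\widetilde\pi(F_1)\ge1 .$$

Run Algorithm 1 for $\widetilde P$. In $\widehat\pi(F_f)$, replace the value of $F_f$ at each atom by an independent simulated sum, and call the result $W_f$. It is unbiased for $\widetilde\pi(F_f)$ and has finite expected cost. By Theorem 3.1 and Lemma C.1, $\mathbb EW_f^2\le C\sup|f|^2$.

*The reciprocal.* We use a Poisson product estimator (see Beskos et al., 2006). Draw $E$ from the standard exponential law, then $J$ from the Poisson law with mean $E(1+E)$. With independent copies $W^{(i)}$ of $W_1$, set
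$$U=e^E\prod_{i=1}^J\Big(1-\frac{W^{(i)}}{1+E}\Big).$$
The Poisson generating function gives
$$\mathbb E[U\mid E]=e^{(1-\mu)E},\qquad\mathbb E[U^2\mid E]=\exp\Big(2(1-\mu)E+\frac{E}{1+E}\,\mathbb EW_1^2\Big)\le C.$$
Thus $\mathbb EU=1/\mu$, and $\mathbb EJ=3$. The product $Z=UW_f$, with independent factors, has the required properties. ∎

## Appendix B: Lower bounds

The existence statements in Theorems 3.5 and 3.6 follow from Theorem 3.1 and Proposition 3.4. We prove the converses by contradiction.

### B.1 A family of kernels

Fix $k\ge1$ and let $r_i(t)=(-1)^{\lfloor2^it\rfloor}$. Let $b:\mathbb R\to[0,1]$ be smooth, even, $1$-periodic and zero near the integers. For $1\le l\le k$, set
$$\phi_l(x)=r_1(x_1)\,r_{l+1}(x_1)\,b(2^{k+1}x_1)\prod_{i=2}^qb(x_i).$$
These functions are smooth, bounded by one and compactly supported in the open unit cube. They have mean zero and are pairwise orthogonal. They are symmetric under $x_1\mapsto1-x_1$, so they are also orthogonal to $x_1$. Choose $\int_0^1b^2$ close enough to one that $\prod_l\|\phi_l\|^2\ge1/2$.

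Divide $[0,1]^q$ into $M=h^{-q}$ cells of side $h$. Given signs $\xi_{c,l}\in\{\pm1\}$, define
$$u_l(x)=\xi_{c,l}\,\phi_l\big((x-x_c)/h\big)$$
on the cell $c$ with corner $x_c$. Put $u_0=1$ and $u_{k+1}=f_\star$. The functions $u_0,\dots,u_{k+1}$ are orthogonal. If $\sum_l|\alpha_l|\le1/2$, then
$$p(x,y)=1+\sum_{l=0}^k\alpha_l\,u_l(x)\,u_{l+1}(y)\tag{13}$$
is a transition density with values in $[1/2,3/2]$. We call its $l$-th summand *link* $l$.

Orthogonality gives $Pu_{l+1}=\alpha_l\|u_{l+1}\|^2u_l$. Whatever the signs,
$$\pi(f_\star)=\pi(P^{k+1}f_\star)=\frac13\prod_{l=1}^k\|\phi_l\|^2\prod_{l=0}^k\alpha_l .$$

Draw the signs uniformly, once, before the estimator starts. Let $\mathbb P_+$ and $\mathbb P_-$ be the resulting laws for the two opposite values of $\alpha_0$. Suppose that $Z$ is unbiased, with uniformly bounded second moment, on all these kernels. Lemma C.2 then gives
$$\prod_{l=0}^k\alpha_l^2\le C\big(\mathrm{KL}_{\mathcal G}+\mathbb P_+(E^c)+\mathbb P_-(E^c)\big)\tag{14}$$
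whenever $E\in\mathcal G$ and $Z\mathbf 1_E$ is $\mathcal G$-measurable. The constant depends only on the second-moment bound.

### B.2 Proof of Theorem 3.5(i)

Take $k=T$ and $|\alpha_0|=\alpha_1=\dots=\alpha_T=\alpha=c_0h^s$. For small $c_0$, the kernels (13) belong to $\mathcal P(s,L)$. For small $h$, the density of a run lies in $[1/2,2]$. In this proof, $N$ counts runs. We generate an infinite sequence of runs, regardless of stopping.

*Likelihood of a cluster.* Join two runs if they visit a common cell, and call the connected components *clusters*. Different clusters involve independent signs. So the likelihood of the first $i$ runs under $\mathbb P_\pm$ is the product, over their clusters $\Gamma$, of
$$L^\pm_\Gamma=\mathbb E_\xi\prod_{\text{transitions }(x,y)\text{ of }\Gamma}p(x,y)\ \ge\ 2^{-|\Gamma|}.$$

Expand this product using (13), and consider a monomial that uses link $l$ exactly $d_l$ times. For $1\le l\le T$, flipping all signs $\xi_{\cdot,l}$ multiplies it by $(-1)^{d_{l-1}+d_l}$. Its mean therefore vanishes unless all the $d_l$ have the same parity.

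A monomial contributes to $L_\Gamma^+-L_\Gamma^-$ only if $d_0$ is odd. It must then use all $T+1$ links. A single run has only $T$ transitions, so this requires $|\Gamma|\ge2$. There are $(T+2)^{T|\Gamma|}$ monomials, and hence
$$|\log(L_\Gamma^+/L_\Gamma^-)|\le C^{|\Gamma|}\alpha^{T+1}\mathbf 1_{\{|\Gamma|\ge2\}}.$$

Let $\Gamma_i$ be the cluster of run $i$ among the first $i$ runs. Adding run $i$ changes only the factors contained in $\Gamma_i$. The log-ratio of its two predictive densities thus obeys the same bound with $\Gamma=\Gamma_i$ and a larger $C$.

Both predictive densities lie in $[1/2,2]$. Their Kullback–Leibler divergence is therefore at most a constant times the mean square of this log-ratio. Let $\mathcal G$ be the information available at time $\min(N,n)$. By the chain rule,
$$\mathrm{KL}_{\mathcal G}\le\alpha^{2(T+1)}\sum_{i\le n}\mathbb E_+\big[\mathbf 1_{\{N\ge i,\ |\Gamma_i|\ge2\}}\,C^{|\Gamma_i|}\big].$$

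*Clusters are small.* The event $\{N\ge i\}$ is determined before run $i$, so
$$\mathbb P_+(N\ge i,\ |\Gamma_i|\ge2)\le C\,\mathbb P_+(N\ge i)\,i/M.$$
If $|\Gamma_i|\ge r$, some tree of $r$ joined runs contains run $i$. Cayley's formula and the density bound give, for $i\le n$,
$$\mathbb P_+(|\Gamma_i|\ge r)\le\binom n{r-1}r^{r-2}\,2^r\Big(\frac{(T+1)^2}M\Big)^{r-1}\le C\,(Cn/M)^{r-1}.$$
So any fixed exponential moment of $|\Gamma_i|$ is bounded once $n/M$ is small enough. By Hölder's inequality, for each $v\in(0,1)$ there are $c_v\in(0,1)$ and $C_v$ such that, for $n\le c_vM$,
$$\mathrm{KL}_{\mathcal G}\le C_v\,\alpha^{2(T+1)}\sum_{i\le n}\big(\mathbb P_+(N\ge i)\,i/M\big)^v.$$

*Conclusion.* Put $\vartheta=2(T+1)s/q$, so that $\alpha^{2(T+1)}$ is a constant multiple of $M^{-\vartheta}$. With $E=\{N\le n\}$, (14) becomes
$$1\le C_v\sum_{i\le n}\big(\mathbb P_+(N\ge i)\,i/M\big)^v+CM^\vartheta\max_\pm\mathbb P_\pm(N>n).\tag{15}$$

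Suppose that $\vartheta\le1$ and $\eta>0$. Take $v>1/(1+\eta)$ and $n=\lfloor c_vM\rfloor$. The terms of the sum are dominated by the summable sequence $Ci^{-(1+\eta)v}$, and each tends to zero as $M\to\infty$. The last term is $O(M^{-\eta})$. This contradicts (15).

Suppose that $\vartheta<1$ and $\eta=0$. Take $\vartheta<\vartheta'<v<1$ and $n=\lfloor M^{\vartheta'}\rfloor$. The right-hand side of (15) is $O(M^{\vartheta'-v}+M^{\vartheta-\vartheta'})$, again a contradiction. ∎

### B.3 Proof of Theorem 3.5(ii)

Keep the same kernels. Say that an output *collides* if its cell contains an input or another output of the same or an earlier round. Let $E$ be the event that $N\le\sqrt M$ and no output collides.

While at most $\sqrt M$ inputs have been submitted, each successive output must avoid at most $2\sqrt M$ cells. It fails to do so with conditional probability at most $4/\sqrt M$. With Markov's inequality,
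$$\mathbb P_\pm(E^c)\le5\,\mathbb E_\pm N/\sqrt M.$$

On $E$, give generation $0$ to each cell that first appears as an input. Give the cell of an output the generation of its input cell, plus one. Since there are at most $T$ rounds, every input has generation at most $T-1$.

Flip $\xi_{c,l}$ whenever $l$ is at most the generation of $c$. For each observed transition:

- link $0$ changes sign, because the output has generation at least one;
- links $1,\dots,T-1$ are unchanged, because their two signs flip together;
- link $T$ is unchanged, because the input has generation below $T$.

This flip preserves the uniform law of the signs and exchanges the two values of $\alpha_0$. So the laws of the observations under $\mathbb P_+$ and $\mathbb P_-$ coincide on $E$. Let $\mathcal G$ record the observations on $E$ and nothing on $E^c$. Then $\mathrm{KL}_{\mathcal G}=0$, and (14) gives $M^{-2(T+1)s/q}\le CM^{-1/2}$. Letting $M\to\infty$ yields $4(T+1)s\ge q$. ∎

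### B.4 Proof of Theorem 3.6

Suppose that $\omega$ is not Hölder and that an exact estimator exists. There is then a sequence of integers $1/h\to\infty$ along which $\omega(h)=h^{o(1)}$. Fix $k$ and take
$$|\alpha_0|=\alpha_1=\dots=\alpha_{k-1}=\alpha=c_k\,\omega(h),\qquad\alpha_k=\zeta=M^{-1/10}.$$
Eventually $\zeta\le\alpha$. The increment of (13) between $z$ and $z'$ is then at most $C_k\,\alpha\min\{1,|z-z'|/h\}$. Concavity gives $\omega(t)\ge\omega(h)\min\{1,t/h\}$. So for small $c_k$, the kernels lie in $\mathcal P(\omega)$. Below, $C$ does not depend on $k$.

Let $(x_i,y_i)$ be the successive inputs and outputs. Call a cell *fresh* at step $i$ if it contains neither $x_i$ nor any earlier point. Let $\mathcal G$ record the auxiliary randomness and the experiment until one of three things happens:

- the estimator stops;
- $\lfloor M^{1/3}\rfloor$ draws have been made;
- an output falls outside the fresh cells, in which case only this fact is recorded.

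Let $E$ be the event that $N\le M^{1/3}$ and all outputs are fresh. Markov's inequality and a union bound give $\mathbb P_\pm(E^c)\le CM^{-1/3}$.

*Information in one draw.* Put $\mu_i^\pm=\mathbb E_\pm[u_k(x_i)\mid\text{past}]$. The signs of fresh cells remain uniform and independent of the others. On these cells, the predictive density of $y_i$ is thus $1+\zeta\mu_i^\pm f_\star$.

The same formula gives the total mass of the other cells, since $u_1,\dots,u_k$ have mean zero on each cell. By data processing and the chi-square bound, step $i$ contributes at most $\zeta^2(\mu_i^+-\mu_i^-)^2$ to $\mathrm{KL}_{\mathcal G}$.

*Size of $\mu_i^\pm$.* Assume that $y_1,\dots,y_{i-1}$ were fresh. With respect to the uniform law, the posterior of the signs has density proportional to $\prod_{e<i}p(x_e,y_e)$.

Let $p^0$ be (13) without link $k$. Each factor $p^0(x_e,y_e)$ averages to one over the signs of the cell of $y_e$. Hence $\prod_{e<i}p^0(x_e,y_e)$ is a probability density, and its law is generated cell by cell. A cell first seen as an input has uniform signs. If $c$ is the cell of $y_e$, then under this law
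$$\mathbb E\,\xi_{c,l+1}=\alpha_l\,\phi_{l+1}\big((y_e-x_c)/h\big)\,\mathbb E\,u_l(x_e)\qquad(0\le l<k).$$
Iterating, the mean of $u_k(x_i)$ has modulus at most $\alpha^k$. It vanishes unless at least $k$ earlier transitions exist.

Since $|p/p^0-1|\le2\zeta$, the true posterior is within $Ci\zeta$ of this law in total variation when $i\zeta\le1$. With $i_0=\lceil M^{1/20}\rceil$, we obtain
$$|\mu_i^\pm|\le\alpha^k\mathbf 1_{\{i>k\}}+Ci_0\zeta\qquad(i\le i_0).$$
For $i>i_0$, we use $|\mu_i^\pm|\le1$.

*Conclusion.* The cost condition gives $\sum_{i>j}\mathbb P_+(N\ge i)\le Cj^{-\eta}$ for $j\ge1$. By the chain rule,
$$\mathrm{KL}_{\mathcal G}\le C\zeta^2\big(\alpha^{2k}k^{-\eta}+i_0^2\zeta^2+i_0^{-\eta}\big).$$
Insert this in (14) and divide by $\zeta^2\alpha^{2k}$:
$$1\le Ck^{-\eta}+C\alpha^{-2k}\big(M^{-1/10}+M^{-\eta/20}+M^{-2/15}\big).$$
For fixed $k$, we have $\alpha=M^{-o(1)}$, so the last term vanishes as $M\to\infty$. Thus $1\le Ck^{-\eta}$ for every $k$, which is impossible. ∎

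## Appendix C: Technical results

**Lemma C.1.** *Let $D$ be a random finitely supported signed measure on $\mathbb R^q$. If $\mathbb ED(f)^2\le v$ whenever $\sup|f|\le1$, then $\mathbb E\sum_xD(\{x\})^2\le v$.*

*Proof.* Let $f$ take independent uniform signs on the cells of a dyadic partition, independently of $D$. Averaging over these signs gives $\mathbb E\sum_cD(c)^2\le v$. Refine the partition and apply Fatou's lemma. ∎

**Lemma C.2.** *Suppose that $\mathbb E_\pm Z^2\le v$, that $E\in\mathcal G$ and that $Z\mathbf 1_E$ is $\mathcal G$-measurable. Let $\mathrm{KL}_{\mathcal G}$ be the Kullback–Leibler divergence of $\mathbb P_+$ from $\mathbb P_-$ on $\mathcal G$. Then*
$$(\mathbb E_+Z-\mathbb E_-Z)^2\le6v\big(\mathrm{KL}_{\mathcal G}+\mathbb P_+(E^c)+\mathbb P_-(E^c)\big).$$

*Proof.* Let $p_\pm$ be densities of the two laws on $\mathcal G$. Write
$$p_+-p_-=(\sqrt{p_+}+\sqrt{p_-})(\sqrt{p_+}-\sqrt{p_-}).$$
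The Cauchy–Schwarz inequality and the bound $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}_{\mathcal G}$ give
$$|\mathbb E_+[Z\mathbf 1_E]-\mathbb E_-[Z\mathbf 1_E]|\le2\sqrt{v\,\mathrm{KL}_{\mathcal G}}.$$
Also $|\mathbb E_\pm[Z\mathbf 1_{E^c}]|\le\sqrt{v\,\mathbb P_\pm(E^c)}$. Add the three bounds and apply the Cauchy–Schwarz inequality once more. ∎
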